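# When Does the Probability of Hypervolume Improvement Outperform the Probability of Improvement? A Transition at Matérn Smoothness One

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-probability of hypervolume improvement (ε-PoHVI) was proposed, on experimental evidence, as an alternative to the ε-probability of improvement (ε-PoI). We compare their rates of convergence in hypervolume. There are $m\ge2$ noise-free, possibly correlated objectives on $[0,1]^d$, drawn from a known Matérn prior of smoothness $\nu$. Both acquisition functions use the same threshold-halving rule, and the reference point lies above all objective values.

For every $\nu<1$, we prove that ε-PoHVI almost surely has a strictly larger convergence exponent than ε-PoI. Its regret after $T$ evaluations is then polynomially smaller than $T^{-1/(m-1)}$, the rate that is optimal for general fronts. For every $\nu>1$, the almost sure gap disappears: both methods attain the exponent $1/\min(d,m-1)$, and with positive probability no algorithm exceeds it.

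The separation comes from a geometric property of rough fields. At the minimizer of a Chebyshev scalarization only one objective is active, and near-ties are polynomially unlikely.

## 1. Introduction

The hypervolume indicator (Zitzler & Thiele, 1999) is the usual measure of progress in multi-objective Bayesian optimization. Expected hypervolume improvement (Emmerich et al., 2006) scores a candidate by its mean gain in this indicator. The ε-PoI criterion (Emmerich et al., 2020), which descends from Kushner (1964), uses the probability of advancing the front by a *distance* ε. Wang, Yang and Affenzeller (2024) computed the full distribution of the hypervolume gain for two objectives. From it they defined ε-PoHVI, the probability of gaining a *volume* ε. It did better than ε-PoI on most of their test problems, and they associated its strength with large predictive uncertainty.

**Motivation.** Does thresholding volume instead of distance change the rate of convergence, and if so, when? To our knowledge, existing theory does not decide this.

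Golovin and Zhang (2020) bound the hypervolume regret of random scalarizations. Wang, Branke and Poloczek (2026) bound the regret of an optimistic rule against the best set of a fixed size. Zhang (2024) shows that, even for linear objectives, every set of $T$ points can miss a volume of order $T^{-1/(m-1)}$. Finer analyses cover two smooth objectives of one variable (Calvin & Žilinskas, 2020) and a single Brownian objective (Grill et al., 2018).

**Contributions.** We assume exact evaluations, a correctly specified Matérn prior, and the halving rule of Sec. 2. Let $R_T$ be the hypervolume regret after $T$ evaluations.

1. We bound the evaluation cost of both methods. In particular, ε-PoHVI comes within $\eta$ of the best $n$-point set after $n\,\mathrm{polylog}(n/\eta)$ evaluations and an almost surely finite initial cost (Sec. 3).
2. For $\nu<1$, we prove two facts about the Pareto front. Approximating it to distance $\delta$ takes polynomially many points. Up to logarithms, the same number of well-placed points leaves a hypervolume gap of only $\delta^{1+c}$ (Sec. 4).
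3. Our main result is that for $\nu<1$, almost surely when the reference point lies above all objective values,
$$R^{\rm PoHVI}_{\lceil T\log^CT\rceil}\le\big(R^{\rm PoI}_T\big)^{1+c}\quad\text{for all large }T,$$
and that $R_T^{\rm PoI}$ decays only polynomially. No such almost sure separation holds for $\nu>1$ (Sec. 5).

## 2. Preliminaries

**Hypervolume and regret.** We minimize $f:\mathcal X=[0,1]^d\to\mathbb R^m$, where $d\ge1$ and $m\ge2$, and put $F=f(\mathcal X)$. Vector inequalities are coordinatewise and $|\cdot|$ is the maximum norm. A scalar added to a vector is added to each coordinate. For a fixed reference point $r$, define
$$\operatorname{dom}P=P+[0,\infty)^m,\qquad \mathrm{HV}(P)=\operatorname{vol}\{z\in\operatorname{dom}P:z\le r\},$$
and $\Delta(y;P)=\mathrm{HV}(P\cup\{y\})-\mathrm{HV}(P)$.

With $P_T=\{f(x_1),\dots,f(x_T)\}$, the regret and the convergence exponent of a run are
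$$R_T=\mathrm{HV}(F)-\mathrm{HV}(P_T),\qquad \alpha=\liminf_{T\to\infty}\frac{\log(1/R_T)}{\log T}.$$

Let $V_n$ be the largest hypervolume of $n$ points of $F$, and let $\Gamma_n=\mathrm{HV}(F)-V_n$. Every algorithm has $R_T\ge\Gamma_T$. A set $S\subset F$ is a *$\delta$-approximation* if $F+\delta\subset\operatorname{dom}S$. Let $N(\delta)$ be the least size of such a set.

**The prior.** The function $f$ is a continuous, centered, stationary Gaussian field whose spectral density matrix satisfies
$$c(1+|\omega|)^{-2\nu-d}I_m\preceq S(\omega)\preceq C(1+|\omega|)^{-2\nu-d}I_m.\tag{1}$$
This includes independent Matérn-$\nu$ objectives with arbitrary length scales, and their invertible linear combinations. For $\nu>1$ the paths are $C^1$.

The constants $c,C>0$ are deterministic, may depend on the prior and on $r$, and change from line to line. *Eventually* means almost surely for all large $k$.

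A *cube of level $j\ge0$* is a closed dyadic cube $Q\subset\mathcal X$ of side $2^{-j}$, with center $x_Q$. Each point is assigned to one nested chain of cubes. Let $Q^+$ be the concentric open cube of twice the side. The cubes of one level fall into $2^d$ parity *classes*, and within a class the sets $Q^+$ are disjoint. Rescaling one smooth function gives bumps $0\le b_Q\le1$ that equal $1$ on $Q$ and are supported in $Q^+$.

Put $e_j=(j+1)2^{-j\nu}$, $e_\infty=0$ and $\gamma=\min(\nu,1)/2$. Let $\|g\|$ be the least $u$ such that:

- $|g|\le u$, and $g$ is $\gamma$-Hölder with constant $u$;
- on every cube of every level $j$, $g$ is within $ue_j$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

**Lemma 1.** *(a) $\Pr(\|f\|>u)\le Ce^{-cu^2}$.*

*(b) For some $c_0>0$, the prior can be realized as*
$$f=f^0+c_0\sum_{j\ge0}2^{-j\nu}\sum_{Q\text{ of level }j}\xi_Qb_Q,$$
*where the $\xi_Q\sim\mathcal N(0,I_m)$ are independent of each other and of $f^0$.*

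The proof uses standard estimates and is in the Appendix. Such bumps are familiar from the lower bound of Bull (2011).

A *shift* adds a deterministic, finitely supported vector to the array $(\xi_Q)$ and changes $f$ accordingly. Its *size* is the Euclidean norm of that vector.

**Lemma 2.** *For $i$ in a finite set $I$, let a shift of size at most $v$ map the event $A_i$ into the event $A_i'$. Suppose that no outcome lies in more than $M\ge1$ of the $A_i'$. Then, for $0<\zeta<1$,*
$$\sum_i\Pr(A_i)\le M|I|^\zeta e^{v^2/(2\zeta)}.$$

*Proof.* The shifted law has a density whose $L^{1/\zeta}$ norm is at most $e^{v^2/(2\zeta)}$. Hölder's inequality gives $\Pr(A_i)\le e^{v^2/(2\zeta)}\Pr(A_i')^{1-\zeta}$. Sum over $i$ and apply Hölder's inequality again. ∎

**Acquisition functions and the halving rule.** Given the observed values $P$, call $y$ an *ε-improvement* if
$$\Delta(y;P)\ge\varepsilon\quad\text{(PoHVI)},\qquad\text{or}\qquad y+\varepsilon\notin\operatorname{dom}P\quad\text{(PoI)}.$$
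In each case, the acquisition value $\pi_\varepsilon(x)$ is the posterior probability that $f(x)$ is an ε-improvement.

A run starts without data and has phases $k=1,2,\dots$, with thresholds $\varepsilon_k=2^{-k}$. At each step of phase $k$ it does one of two things:

- It evaluates a point with $\pi_{\varepsilon_k}(x)\ge e^{-2k^2}$.
- It ends the phase. This is allowed only if $\sup_x\pi_{\varepsilon_k}(x)\le e^{-k^2}$.

The decisions are measurable functions of the data. For example, one may maximize the acquisition function, exactly or approximately, and halve ε when the supremum falls to $e^{-k^2}$.

Let $\tau_k$ be the number of evaluations made by the end of phase $k$. If a run makes only finitely many evaluations, $P_T$ stays constant afterwards.

## 3. The Evaluation Cost of the Halving Rule

**Resolution of an evaluation.** The first lemma measures how well earlier data determine a new value. It uses the determinant argument behind barycentric spanners (Awerbuch & Kleinberg, 2008).

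**Lemma 3.** *The terms of any sequence $x_1,x_2,\dots\in\mathcal X$ can be given depths $j_t\in\{0,1,\dots,\infty\}$ such that:*

*(a) each cube of level $j$ holds at most $C(j+1)$ terms of depth $j$;*

*(b) if $g$ vanishes at $x_1,\dots,x_{t-1}$, then $|g(x_t)|\le C\|g\|e_{j_t}$.*

*Proof.* Fix a cube of level $j$. Let $\phi(x)\in[0,1]^D$ list the monomials of degree at most $\lfloor\nu\rfloor$ in its rescaled coordinates. If $\|g\|\le1$, each component of $g$ is within $e_j$ of some $\langle a,\phi\rangle$ on the cube. Equivalence of norms gives $|a|\le C_0$, where we take $C_0\ge\sup_je_j$.

Start a list with the $D$ unit vectors multiplied by $e_j/C_0$. Append $\phi(x_t)$ whenever $x_t$ belongs to the cube. The largest absolute determinant of $D$ listed vectors stays between $(e_j/C_0)^D$ and $D!$. It therefore more than doubles at most $C(j+1)$ times.

At any other step, Cramer's rule expresses $\phi(x_t)$ through $D$ earlier vectors, with coefficients in $[-2,2]$. If $g$ vanishes at the earlier points, every earlier vector $v$ has $|\langle a,v\rangle|\le e_j$. Hence $|g(x_t)|\le(2D+1)e_j$.

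Let $j_t$ be the first level at which $x_t$ more than doubles the determinant. This gives (a). For (b), use the bound at level $j_t-1$, or at all levels if $j_t=\infty$. The case $j_t=0$ is trivial. ∎

**Lemma 4.** *There are constants $A,B$ such that, for either acquisition function, eventually $\|f\|\le Ak$ and the following hold.*

*(a) For each evaluation $x_t$ in phases $1,\dots,k$, there is a $g$ with $\|g\|\le Ak$ that agrees with the earlier data and makes $g(x_t)$ an $\varepsilon_k$-improvement. Consequently $f(x_t)-s_t$ is an $\varepsilon_k$-improvement, where $s_t=Cke_{j_t}$.*

*(b) If such an evaluation has $j_t>Bk$, then $s_t\le\varepsilon_k/k^m$ and $f(x_t)$ is an $\varepsilon_k/2$-improvement.*

*(c) The time $\tau_k$ is finite, and at that time no point of $F$ is a $2\varepsilon_k$-improvement.*

*Proof.* Choose $A$ so that $\Pr(\|f\|>Ak)\le e^{-3k^2}$. The posterior probability of this event is a martingale. By Doob's inequality, it ever reaches $e^{-2k^2}$ with probability at most $e^{-k^2}$. If it never does, each selected point has a function $g$ as in (a). The rest of (a) follows from Lemma 3 applied to $f-g$.

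The function $\Delta(\cdot\,;P)$ is $Ck^{m-1}$-Lipschitz on $\{|y|\le Ck\}$. So, for either notion of improvement, moving a point by $\varepsilon_k/k^m$ lowers the threshold that it meets by at most $\varepsilon_k/2$. This proves (b) for large $B$.

The bounded set $F$ admits only finitely many successive $\varepsilon_k/2$-improvements. Together with (b) and Lemma 3(a), this gives $\tau_k<\infty$.

For a fixed $x$, the probability that $f(x)$ is an $\varepsilon_k$-improvement at the stopping time $\tau_k$ is at most $e^{-k^2}$. Take a union bound over a grid of $2^{Ck}$ points, fine enough that $f$ varies by at most $\varepsilon_k/k^m$ between neighbors. The Borel–Cantelli lemma gives (c). ∎

**Exposed points and essential cubes.** For each $k$ we use two families of *admissible boxes* $[y,z]$. The *volume family* consists of the boxes with $z\le r$ and volume at least $16\varepsilon_k$. The *distance family* consists of the boxes with $z=y+\varepsilon_k$.

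- A point $x$ is *$a$-exposed* if some admissible box $[f(x)-a,z]$ has $z\notin\operatorname{dom}F$. This persists when $a$ increases.
- A cube $Q$ is *essential* if, for some $x\in Q$, some admissible box $[f(x),z]$ has $z\notin\operatorname{dom}f(\mathcal X\setminus Q^+)$.

Let $M_k$ be the largest number of essential cubes of a common level and class. For the distance family,
$$M_k\le N(\varepsilon_k),\tag{2}$$
because an $\varepsilon_k$-approximation must use a point of $Q^+$ for every essential $Q$.

The next lemma adapts the isolation method (Mulmuley et al., 1987; Beier & Vöcking, 2006).

**Lemma 5.** *Fix $B\ge1$ and either family. Eventually, for all $j\le Bk$, at most $k^C(M_k+1)$ cubes of level $j$ contain a $k^B2^{-j\nu}$-exposed point. Here $C$ depends on $B$.*

*Proof.* By passing to ancestors $O(\log k)$ levels higher, it suffices to treat $a=k^{-5}2^{-j\nu}$. If those ancestors do not exist, there are only $k^C$ cubes in all.

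Fix a level and a class, and put $q=k^2$. We use ordered $q$-tuples of distinct cubes, of which there are at most $2^{Ck^3}$. All shifts below have size at most $Cq^{3/2}k^{-5}=Ck^{-2}$. With $\zeta=k^{-3}$, Lemma 2 therefore loses only a constant factor.

*Step 1: few cubes compete for one point.* Fix $z$, and let $\psi(x)=\max_i(f_i(x)-z_i)$. Call $Q$ *close to $z$* if $\min_Q\psi\le2a$. Suppose that $z\notin\operatorname{dom}F$, so that $\psi>0$, and that $Q_1,\dots,Q_q$ are close to $z$. Lower all objectives by $\sum_l2a(q+1-l)b_{Q_l}$. Afterwards, for each $l$,
$$\min_{Q_l}\psi\le-2a(q-l)<\psi(x)\qquad\text{for all }x\notin Q_1^+\cup\dots\cup Q_l^+.$$
These inequalities determine $Q_1,Q_2,\dots$ in turn, so at most one tuple satisfies them. By Lemma 2, the probability that $z\notin\operatorname{dom}F$ and the class has $q$ close cubes is at most $C/q!$.

Take a union bound over the classes and over $z\in a\mathbb Z^m\cap[-Ck,Ck]^m$. Outside an event of probability $2^{Ck}/q!$, each such $z\notin\operatorname{dom}F$ has fewer than $2^dq$ close cubes.

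*Step 2: many exposed cubes give many compatible tuples.* Call a tuple *compatible* if all its cubes are essential after all objectives are lowered by $a\sum_lb_{Q_l}$.

Suppose that $Z$ cubes of the class contain an $a$-exposed point. Choose a witnessing upper corner $z_Q$ for each. Say that $Q'$ *blocks* $Q$ if $f(x')-a\le z_Q$ for some $x'\in Q'^+\cap\mathcal X$. In particular, $Q$ blocks itself. Rounding $z_Q$ down to the grid and applying Step 1 shows that $Q$ has at most $6^dq$ blockers.

A sequence of $q$ of these cubes in which no entry blocks another is a compatible tuple. So the number $Y$ of compatible tuples is at least $Z^q/2$ whenever $Z\ge2\cdot6^dq^3$.

*Step 3: compatible tuples are few.* The lowering in Step 2 cannot make any other cube of the class essential, since its own values stay fixed and the other values can only fall. Let $M$ be the number of essential cubes in the class before the shift. Afterwards there are at most $M+q$. Lemma 2 gives
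$$\mathbb E[Y;\,M=M_0]\le C(M_0+q)^q.$$
By Markov's inequality and a union bound over $M_0$, we have $Y\le(e(M+q))^q$ outside an event of probability $2^{Ck}e^{-q}$.

Hence $Z\le C(M+q^3)$. The exceptional probabilities are summable over classes, levels and $k$. ∎

**Theorem 1.** *Assume (1) with any $\nu>0$, and use the halving rule. Almost surely:*

*(a) There is a finite $T_0$ such that, for all $n\ge1$ and $\eta\in(0,1]$,*
$$R_T^{\rm PoHVI}\le\Gamma_n+\eta\quad\text{whenever}\quad T\ge T_0+Cn\log^C(3n/\eta).$$

*(b) Both methods have $R_T\le T^{-1/p}\log^CT$ for all large $T$. Here $p=m-1$ if $\nu\le1$, and $p=\min(d,m-1)$ if $\nu>1$.*

*Proof.* (a) Consider a late phase $k$ that starts with $\mathrm{HV}(P)<V_n$, and write $\varepsilon=\varepsilon_k$. By Lemma 4(c), every $y\in F$ has $\Delta(y;P)<4\varepsilon$. As in the analysis of greedy submodular maximization (Nemhauser et al., 1978), this gives
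$$V_l\le\mathrm{HV}(P)+4l\varepsilon\quad\text{for all }l.\tag{3}$$
So at most $8n$ evaluations gain $\varepsilon/2$ or more before the hypervolume reaches $V_n$.

Use the volume family. If $M_k\ge2n$, the best $n$-point set avoids $Q^+$ for $n$ essential cubes of one class. Their boxes are disjoint and uncovered, so $V_{2n}\ge V_n+16n\varepsilon$. This contradicts (3), and therefore $M_k<2n$.

Now let an evaluation gain less than $\varepsilon/2$. It has depth $j_t\le Bk$. Write $y=f(x_t)$ and $s=s_t$. The part of $[y-s,r]$ outside both $[y,r]$ and $\operatorname{dom}P_{t-1}$ has volume more than $\varepsilon/2$. On the other hand,
$$\operatorname{vol}\Big\{u\in[0,\rho]^m:\prod_iu_i\le b\Big\}=b\sum_{l<m}\frac{\log^l(\rho^m/b)}{l!},$$
which is less than $\varepsilon/2$ for $\rho=Ck$ and $b=\varepsilon/k^m$. Hence there is a point $v\le r$ outside $\operatorname{dom}P_{t-1}$ such that $u=v-y+s\ge0$ satisfies
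$$\min_iu_i\le s,\qquad\prod_iu_i>\varepsilon/k^m.$$

Put $\Lambda=2^{m+3}k^m$ and $z=v-u/2-\Lambda s$. The box $[z,v]$ misses $\operatorname{dom}P_{t-1}$, and its volume is at least $2^{1-m}\Lambda\prod_iu_i>16\varepsilon$. No point of $F$ gains that much, so $z\notin\operatorname{dom}F$. The box $[y-(2\Lambda+1)s,z]$ has the same side lengths. Thus $x_t$ is $k^C2^{-j_t\nu}$-exposed.

By Lemmas 3 and 5, the phase has at most $k^Cn$ such evaluations. Sum over the phases up to $K=\lceil\log_2(2n/\eta)\rceil$, and absorb the early phases in $T_0$. By Lemma 4(c), the hypervolume is at least $V_n-\eta$ once phase $K$ and the early phases have ended.

(b) Split the first $m-1$ objective coordinates into cells of side $\varepsilon=\varepsilon_k$. Above each cell that meets the projection of $F$, choose a point of $F$ with least last coordinate. This gives an ε-approximation. For $\nu>1$, a grid in $\mathcal X$ gives another, since $f$ is Lipschitz. Hence eventually
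$$N(\varepsilon)\le k^C\varepsilon^{-p}.$$
Every ε-approximation has hypervolume gap at most $k^C\varepsilon$. With (a), this proves the claim for ε-PoHVI.

For ε-PoI, the observed values form a $4\varepsilon$-approximation throughout phase $k$. There are two kinds of evaluation.

If $s_t\le\varepsilon/2$, then $f(x_t)$ is an $\varepsilon/2$-improvement. These values are $\varepsilon/2$-separated and lie in $\operatorname{dom}F\setminus(\operatorname{dom}F+4\varepsilon)$. The ε-neighborhood of this shell meets every line in direction $(1,\dots,1)$ in length $O(\varepsilon)$. A volume count bounds their number by $k^C\varepsilon^{-(m-1)}$. For $\nu>1$, separation in $\mathcal X$ also bounds it by $k^C\varepsilon^{-d}$.

If $s_t>\varepsilon/2$, then $j_t\le Bk$ and $f(x_t)-7s_t\notin\operatorname{dom}F$. So $x_t$ is $9s_t$-exposed for the distance family. By (2) and Lemmas 3 and 5, there are at most $k^CN(\varepsilon)$ such evaluations.

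Thus $\tau_k\le k^C2^{kp}$ and $R_{\tau_k}\le k^C2^{-k}$ eventually. ∎

## 4. The Pareto Front of a Rough Field

Throughout this section, $\nu<1$.

**Local size at each scale.** Define
$$G_j(x)=1+\sup_{u,v\in\mathcal X}\frac{2^{j\nu}|f(u)-f(v)|}{1+2^j|u-x|+2^j|v-x|}+\max_{Q\text{ of level }j}\frac{|\xi_Q|}{1+2^j|x_Q-x|}.$$
Comparing denominators gives
$$G_j(x')\le(1+2^{j+1}|x-x'|)\,G_j(x).\tag{4}$$
The next lemma says that $G_j(x)$ is bounded at most scales. It holds at every point, including points selected by optimizing $f$. Its proof is in the Appendix.

**Lemma 6.** *There is a constant $C_1$ such that, for every $J\ge1$, with probability at least $1-e^{-J}$,*
$$\sup_{x\in\mathcal X}\sum_{j<J}G_j(x)^2\le C_1J.$$

**One active objective.** For $z\in\mathbb R^m$, consider the Chebyshev scalarization $\psi_z(x)=\max_i(f_i(x)-z_i)$.

For fixed $z$, its minimizer $x^*$ is almost surely unique. Indeed, two minimizers would lie in cubes $Q,Q'$ with $Q'\cap Q^+=\emptyset$. Moving $\xi_Q$ along $(1,\dots,1)$ translates $\min_Q\psi_z$ and leaves $\min_{Q'}\psi_z$ fixed, so a tie has probability zero.

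Let the *margin* $\mu(z)$ be the difference between the two largest terms $f_i(x^*)-z_i$. For smooth conflicting objectives the margin is often zero. For rough objectives it is rarely even small.

**Theorem 2.** *Assume (1) with $\nu<1$. Then $\Pr(\mu(z)\le s)\le Cs^c$ for all $z\in\mathbb R^m$ and $s>0$.*

*Proof.* We show that each scale with bounded $G_j(x^*)$ gives a fixed chance of opening a margin of that scale. To count these scales in a way that is stable under shifts, put $K=2\sqrt{C_1}$ and
$$W_j(x)=\sum_{l<j}\Big(\frac1{G_l(x)}-\frac1K\Big)_+.$$
Let $j^*\le\infty$ be the number of $j\ge0$ with $2^{-j\nu}\ge\mu(z)$, and put $U=W_{j^*}(x^*)$. We claim that
$$\Pr(U>t)\le C\Pr(|U-t|\le C_2)\qquad(t\ge0).\tag{5}$$

If $U>t$, there is a $j<j^*$ with $W_j(x^*)\le t<W_{j+1}(x^*)$. At this scale,
$$G_j(x^*)<K,\qquad\mu(z)\le2^{-j\nu},\qquad|W_j(x^*)-t|\le1.$$
Let $Q$ be the level-$j$ cube of $x^*$, and let $i$ be the first index that attains $\psi^*=\psi_z(x^*)$. This splits $\{U>t\}$ into events $A_{j,Q,i}$.

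Let $\beta$ be the sum of the bumps of the level-$j$ cubes that meet $Q$. Then $1\le\beta\le3^d$ on $Q^+\cap\mathcal X$. On the support of $\beta$ we have $|f-f(x^*)|\le h$, where $h=4K2^{-j\nu}$. Apply the shift
$$f_i'=f_i-2hb_Q,\qquad f_l'=f_l-5h\beta\quad(l\ne i).$$

The new scalarization equals $\psi^*-2h$ at $x^*$. Outside $Q^+$ it is at least $\psi^*-h$: use the $i$th term on the support of $\beta$, and the unchanged function elsewhere. So the new minimizer $x'$ lies in $Q^+$.

On $Q^+$, the $i$th term lies in $[\psi^*-3h,\psi^*+h]$. Every other term is at most $\psi^*-4h$, and the term that was second largest at $x^*$ is at least $\psi^*-Ch$. The new margin therefore lies in $[h,Ch]$, and the new $j^*$ is within $C$ of $j$.

For $l<j$, the shift changes $G_l$ by at most $C2^{(l-j)\nu}$. By (4), moving from $x^*$ to $x'$ changes $1/G_l$ by at most $C2^{l-j}$. Both errors have bounded sums over $l<j$. So the shift maps $A_{j,Q,i}$, up to a null set, into
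$$A'_{j,Q}=\{x^*\in Q^+,\ |j^*-j|\le C,\ |U-t|\le C_2\}.$$

The shift moves boundedly many Gaussian coordinates by bounded amounts. On $A_{j,Q,i}$ those coordinates are at most $3K$ in absolute value. Their density changes by a bounded factor, so $\Pr(A_{j,Q,i})\le C\Pr(A'_{j,Q})$. Each outcome lies in boundedly many $A'_{j,Q}$, and summing proves (5).

By (5),
$$\Pr(U>t+C_2)\le\frac{C}{1+C}\Pr(U\ge t-C_2).$$
Iterating gives $\Pr(U\ge t)\le Ce^{-ct}$.

Finally, on the event of Lemma 6, Jensen's inequality gives $W_J(x)\ge J/\sqrt{C_1}-J/K=J/K$ for all $x$. Hence
$$\Pr(\mu(z)\le2^{-J\nu})\le e^{-J}+\Pr(U\ge J/K)\le Ce^{-cJ}.\qquad∎$$

**Corollary 1.** *For $\nu<1$, there is a $c_2>0$ such that eventually $\Gamma_n\le\varepsilon_k^{1+c_2}$ for $n=\lceil k^CN(\varepsilon_k)\rceil$.*

*Proof.* Put $\delta=\varepsilon_k$. Every Pareto-optimal point is $2\delta$-exposed for the distance family. By (2) and Lemma 5, these points lie in at most $k^CN(\delta)$ cubes of level $\lceil k/\nu\rceil$. Eventually $f$ varies by at most $s=k^2\delta$ on each such cube. In each one, select a minimizer of each objective.

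Let $z\le r$ be dominated by $F$ but not by the selected values. Write $z=z^0+t$ with $z^0_m=0$, and put $t^*=\min\psi_{z^0}\le t$. Take a Pareto-optimal minimizer $x^*$ of $\psi_{z^0}$. It lies in one of the cubes, and $f(x^*)\le z$.

For each $i$, the selected minimizer of $f_i$ on that cube fails to dominate $z$ in some coordinate $l\ne i$. So at least two indices $l$ satisfy $f_l(x^*)-z_l^0>t-s$. It follows that $t^*\le t<t^*+s$ and that the margin at $x^*$ is less than $s$.

The uncovered volume is therefore eventually at most
$$s\cdot\operatorname{vol}_{m-1}\{z^0\in[-k,k]^{m-1}\times\{0\}:\mu(z^0)<s\}.$$
By Theorem 2 and Fubini's theorem, the second factor has mean at most $k^C\delta^c$. Markov's inequality and the Borel–Cantelli lemma make it eventually at most $\delta^{c/2}$. ∎

**The front is not too small.** Corollary 1 separates exponents only if $N(\delta)$ grows polynomially. To prove this, we probe $f_1$ near a point $x$ at many scales.

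For $j\in\{3,6,9,\dots\}$, move the level-$j$ cube of $x$ two steps along the first axis, staying inside its ancestor of level $j-2$. Call the result the *probe cube* $D_j$. All points of $D_j^+$ are at distance between $\frac12 2^{-j}$ and $\frac72 2^{-j}$ from $x$. So these sets are disjoint and miss $x$. Put
$$Y_j=2^{j\nu}\big(f_1(x_{D_j})-f_1(x)\big),\qquad\text{so that}\qquad|Y_j|\le4G_j(x).\tag{6}$$
Fix $x$ and finitely many $j$, and condition on $f^0$ and on all coefficients except the corresponding $\xi_{D_j,1}$. These $Y_j$ are then independent Gaussians with standard deviation $c_0$.

**Lemma 7.** *For every $K>0$ there is a $c(K)>0$ such that any $n$ independent Gaussians with standard deviation $c_0$ and arbitrary means satisfy*
$$\Pr\Big(\min_jY_j\ge-1,\ \sum_jY_j^2\le Kn\Big)\le e^{-c(K)n}.$$

*Proof.* On this event, at least half of the variables are at most $L=\sqrt{2K}$. If $\Pr(Y_j\le L)>1/8$, the mean of $Y_j$ is bounded above, so $\Pr(Y_j<-1)\ge\theta$ for some $\theta=\theta(K)\in(0,1)$. In either case,
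$$\mathbb E\big[\mathbf 1_{Y_j\ge-1}(1+\theta\mathbf 1_{Y_j\le L})\big]\le1+\theta/8.$$
Markov's inequality for the product gives the bound $(1+\theta/8)^n(1+\theta)^{-n/2}$. ∎

The next proof counts near-minima through the location of the true minimum, an idea used by Molchan (1999) for persistence probabilities.

**Theorem 3.** *Assume (1) with $\nu<1$. Almost surely, $N(\delta)\ge\delta^{-c}$ for all small $\delta$.*

*Proof.* Projection reduces the claim to the first two objectives. We will choose a small $\zeta\le1/10$, and then a large integer $L$ with $\zeta L\in\mathbb N$. Put $\delta_b=2^{-bL\nu}$ and $J=nL$. Suppose that $n$ is large, that the event of Lemma 6 holds, and that some $\delta_n$-approximation $S$ has $|S|\le2^{\zeta n}$.

*Step 1: some point nearly minimizes both objectives at most scales.* We construct $z^0\ge z^1\ge\dots\ge z^n$ with $z^b-\delta_b\in\operatorname{dom}F$. Start with any sufficiently large $z^0$.

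Given $z^b$, let $H=\{y\in F:y\le z^b-\delta_{b+1}\}$. Let $u$ and $v$ minimize the first and second coordinates on $H$. Put $\iota=(u_1,v_2)$, so that $\iota\le z^b-\delta_b$.

- If no point of $S$ lies below both $u+\delta_{b+1}$ and $v+\delta_{b+1}$, let $z^{b+1}$ be whichever of the two has fewer points of $S$ below it.
- Otherwise some $y^*\in S$ has $y^*\le\iota+\delta_{b+1}$. Put $z^{b+1}=y^*+\delta_{b+1}$, and call $b$ a *corner index*.

The first case at least halves the number of points of $S$ below $z^b$. Some point $f(x)\in S$ lies below $z^n$. So the first case occurs at most $\zeta n$ times.

At a corner index, $f(x)\le\iota+2\delta_{b+1}$. For large $L$, every $y\in F$ with $y\le f(x)+\delta_b/2$ then lies in $H$, and so satisfies $y\ge f(x)-2\delta_{b+1}$.

Let $E_b\supset Q_b$ be the cubes of $x$ at levels $(b+\zeta)L$ and $(b+1)L$. All but $\zeta n$ indices have $G_{(b+\zeta)L}(x)^2\le C_1L/\zeta$. For these indices and large $L$, we have $|f-f(x)|\le\delta_b/2$ on $E_b$.

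Let $\bar x$ be the center of the level-$J$ cube of $x$. For large $n$, we have $|f(\bar x)-f(x)|\le\delta_{b+1}$ whenever $b+1\le(1-\zeta)n$. We obtain a set $I$ of at least $(1-4\zeta)n$ indices for which the events
$$A_i(\bar x,I)=\Big\{f_i(\bar x)\le\min_{E_b}f_i+3\delta_{b+1}\text{ for all }b\in I\Big\},\qquad i=1,2,$$
both occur. Note that $\bar x$ determines the cubes $E_b$ and $Q_b$.

*Step 2: the second objective leaves few candidates.* Fix $I$ and a center $\bar x$. Lower $f_2$ by $\sum_{b\in I}4\delta_{b+1}b_{Q_b}$. This shift has size at most $C\sqrt n$.

On $E_b$, the coarser bumps are constant, and the finer ones are supported in $Q_b^+$. So the shift maps $A_2(\bar x,I)$ into the event that, for each $b\in I$, all minimizers of $f_2$ on $E_b$ lie in $Q_b^+$.

For a given function and a given $E_b$, this allows at most $2^d$ choices of $Q_b$. It therefore allows at most $2^{dn+5d\zeta J}$ centers $\bar x$. Lemma 2 and a sum over $I$ give
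$$\sum_{\bar x,I}\Pr(A_2(\bar x,I))\le2^{6d\zeta J}e^{Cn/\zeta},$$
where $C$ does not depend on $\zeta$ or $L$.

*Step 3: the first objective rules them out.* Use the probes at $\bar x$ with $j\ge(b+\zeta)L+2$ and $2^{-j\nu}\ge3\delta_{b+1}$, for some $b\in I$. Such a probe cube lies in $E_b$. For large $L$ there are at least $J/10$ of them.

On $A_1(\bar x,I)$ they all have $Y_j\ge-1$. On the event of Lemma 6, (6) gives $\sum Y_j^2\le16C_1J$. The function $f_2$ does not involve the coefficients $\xi_{D_j,1}$. So, by Lemma 7, these two conditions have probability at most $e^{-c_1J}$ given $f_2$, with $c_1$ independent of $\zeta$ and $L$.

Choose $\zeta$ with $6d\zeta\le c_1/3$, and then $L$ with $C/(\zeta L)\le c_1/3$. The conclusion of Step 1 and the event of Lemma 6 occur together with probability at most $e^{-c_1J/3}$. By the Borel–Cantelli lemma, $N(\delta_n)>2^{\zeta n}$ for all large $n$. Monotonicity of $N$ finishes the proof. ∎

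## 5. ε-PoHVI versus ε-PoI

Let $\Omega_r$ be the event that $f_i(x)<r_i$ for all $i$ and $x$. We first show that ε-PoI does not resolve a rough front much beyond its current threshold.

**Lemma 8.** *Let $\nu<1$ and $\zeta>0$. On $\Omega_r$, eventually $R^{\rm PoI}_{\tau_k}\ge\varepsilon_k^{1+\zeta}$.*

*Proof.* Put $j_0=\lceil(1+\zeta/4)k/\nu\rceil$ and $j_1=\lfloor(1+\zeta/2)k/\nu\rfloor$.

Over a distance $2^{-j_0}$, a function with $\|g\|\le Ak$ varies by at most $4Ake_{j_0}<\varepsilon_k$. By Lemma 4(a), the points evaluated up to time $\tau_k$ are therefore more than $2^{-j_0}$ apart.

Let $\hat x$ be the evaluated point with least $f_1$. Use the probes at $\hat x$ with $j_0+2\le j\le j_1$. There are at least $c\zeta k$ of them, and their sets $D_j^+$ contain no evaluated point.

Lemma 7 applies although these probes depend on the data. To see this, fix a possible family of probe cubes, and let $\tilde f$ be $f$ with the terms $\xi_{D_j,1}$ removed. A run on $f$ that avoids all the $D_j^+$ coincides with the run on $\tilde f$, and conversely. So the event that the run avoids them and produces this family depends only on $\tilde f$, as does $\hat x$ on this event. Different families give disjoint events.

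By (6) and Lemma 6, eventually $\sum Y_j^2\le C_\zeta k$. Lemma 7 and the Borel–Cantelli lemma then show that eventually some $Y_j<-1$. Hence
$$\min f_1\le f_1(\hat x)-\varepsilon_k^{1+\zeta/2}.$$
On $\Omega_r$ we have $f\le r-b$ for some $b>0$. Adding a minimizer of $f_1$ would therefore gain a volume of at least $b^{m-1}\varepsilon_k^{1+\zeta/2}$. ∎

**Theorem 4 (main result).** *Let $d\ge1$ and $m\ge2$. Draw $f$ from a prior satisfying (1), and run both acquisition functions with this prior, exact evaluations and the halving rule.*

*(a) If $\nu<1$, there are constants $c,C>0$ such that, almost surely on $\Omega_r$, for all large $T$,*
$$T^{-C}\le R_T^{\rm PoI}\le T^{-1/(m-1)}\log^CT\qquad\text{and}\qquad R^{\rm PoHVI}_{\lceil T\log^CT\rceil}\le\big(R_T^{\rm PoI}\big)^{1+c}.$$
*In particular,*
$$\frac1{m-1}\le\alpha^{\rm PoI}<\infty,\qquad\alpha^{\rm PoHVI}\ge(1+c)\,\alpha^{\rm PoI}.$$

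*(b) If $\nu>1$, put $p=\min(d,m-1)$. Almost surely both exponents are at least $1/p$. On a subset of $\Omega_r$ of positive probability, every algorithm has $R_T\ge cT^{-1/p}$, so both exponents equal $1/p$.*

*Proof.* (a) The upper bound for ε-PoI is Theorem 1(b). Let $\tau_k$ refer to the ε-PoI run. Lemma 4(c) gives $N(\varepsilon_k)\le\tau_{k+1}$, so $\tau_k\to\infty$ by Theorem 3.

For large $T$, choose $k$ with $\tau_{k+1}<T\le\tau_{k+2}$, and put $\delta=\varepsilon_k$. Then $\delta^{-c}\le N(\delta)\le T$, so $k\le C\log T$. Lemma 8 gives
$$R_T^{\rm PoI}\ge(\delta/4)^{1+c_2/2}\ge T^{-C}.$$

By Corollary 1, $\Gamma_n\le\delta^{1+c_2}$ for some $n\le T\log^CT$. Apply Theorem 1(a) with $\eta=\delta^{1+c_2}$. After enlarging $C$,
$$R^{\rm PoHVI}_{\lceil T\log^CT\rceil}\le2\delta^{1+c_2}.$$
The claim follows for any $c>0$ with $(1+c)(1+c_2/2)<1+c_2$. The statement about exponents follows because the regret is nonincreasing.

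(b) By Theorem 1(b), only the lower bound remains. We use a packing argument, as Zhang (2024) does for linear objectives. Define
$$g_i(x)=x_i\quad(i\le p),\qquad g_{p+1}(x)=-\sum_{i\le p}x_i+\sum_{i>p}x_i.$$
Set the other components to zero, and translate $g$ so that $g\le r-2$.

Smooth functions belong to the Cameron–Martin space, and hence to the support of the prior in $C^1$ (Bogachev, 1998). So, with positive probability, $|f-g|\le1$ and each component of $f-g$ is $1/(4p+2)$-Lipschitz in the $\ell^1$ norm.

Let $x^0$ lie on the face $\{x_i=0\text{ for }i>p\}$. Suppose that $f_i(x)\le f_i(x^0)+s$ for all $i\le p+1$. Put $v=x-x^0$ and $h=s+|v|_1/(4p+2)$. Then $v_i\le h$ for $i\le p$, and
$$|v|_1=2\sum_{i\le p}(v_i)_++\big(g_{p+1}(x)-g_{p+1}(x^0)\big)\le(2p+1)h.$$
Thus $|v|_1\le(4p+2)s$.

Take $s=cn^{-1/p}\le1$, and choose $2n$ points $x^0$ on the face at mutual distances greater than $(8p+4)s$. To each attach the box
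$$\prod_{i\le p+1}[f_i(x^0),f_i(x^0)+s]\times\prod_{i>p+1}[r_i-1,r_i].$$
These boxes lie in $\operatorname{dom}F$, and no value of $f$ dominates points of two of them. So they are disjoint, and any $n$ values leave $n$ of them uncovered. Hence $\Gamma_n\ge ns^{p+1}\ge cn^{-1/p}$. ∎

**The size of the gap.** For Ornstein–Uhlenbeck objectives the gap can be made explicit. Their Pareto points are cone points in the sense of Evans (1985).

**Corollary 2.** *Let $d=1$ and $m=2$, with covariance $e^{-|x-x'|}\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix}$ and $0<\theta<\pi$. Under the halving rule, $\alpha^{\rm PoHVI}\ge\pi/\theta$ almost surely, while $\alpha^{\rm PoI}\le\frac12(1+\pi/\theta)$ with positive probability. For independent objectives, these bounds are $2$ and $3/2$.*

*Proof.* By Girsanov's formula, $f$ has a density with respect to a correlated Brownian motion with a suitable Gaussian start. For each whitened coordinate $g$, this density is proportional to $\exp(-g(1)^2/4-\frac14\int_0^1g^2)$. It is bounded above, and bounded below on bounded sets of paths.

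After whitening, the complement of the negative quadrant is a wedge of angle $\pi+\theta$. Put $\lambda=\pi/(\pi+\theta)$. We use the classical wedge estimates (Spitzer, 1958; Mörters & Peres, 2010). Started at $0$, the motion avoids $\{y\le-a\}$ up to time $t$ with probability at most $C(a^2/t)^{\lambda/2}$. For $a\le1$, it avoids this set up to time $1$ and stays in a fixed ball with probability at least $ca^\lambda$.

Put $\delta=\varepsilon_k$. For $\delta\le a\le1$, let $Z(a)$ count the points $x\in\delta^2\mathbb Z\cap(0,1)$ with $f(x)-a\notin\operatorname{dom}F$. Independence of the increments on the two sides of $x$ gives
$$\mathbb EZ(a)\le Ca^{2\lambda}\delta^{-2},\qquad\mathbb E[Z(a);\Omega_r]\ge ca^{2\lambda}\delta^{-2}.$$
For $x<x'$, split the path also at their midpoint. Both points are counted with probability at most $Ca^{4\lambda}x^{-\lambda/2}(x'-x)^{-\lambda}(1-x')^{-\lambda/2}$. Since $\lambda<1$, this gives $\mathbb EZ(a)^2\le C(a^{2\lambda}\delta^{-2})^2$.

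Eventually $f$ varies by less than $a=k^2\delta$ on each grid interval. So at most $2Z(a)$ intervals contain Pareto-optimal points, and eventually $Z(a)\le k^C\delta^{2\lambda-2}$. Selecting the minimizers of both objectives on each such interval leaves an area of at most $a^2$ per interval uncovered. Theorem 1(a) gives $\alpha^{\rm PoHVI}\ge\lambda/(1-\lambda)=\pi/\theta$.

By the Paley–Zygmund inequality and the reverse Fatou lemma, with positive probability $\Omega_r$ holds and $Z(\delta)\ge c\delta^{2\lambda-2}$ for infinitely many $k$. The counted points are $2\delta$-exposed. So (2) and Lemma 5 give $\tau_{k+1}\ge N(\delta)\ge k^{-C}\delta^{2\lambda-2}$ for those $k$. Lemma 8 now gives $\alpha^{\rm PoI}\le1/(2-2\lambda)=\frac12(1+\pi/\theta)$. ∎

## 6. Conclusions

Under a Matérn prior and the halving rule, thresholding volume instead of distance improves the convergence exponent almost surely on $\Omega_r$ when $\nu<1$. When $\nu>1$, the two exponents coincide with positive probability. Along almost every diagonal line, a rough front is attained at a local minimizer of a single objective. Refining these minimizers gains volume at little cost, and ε-PoI stops refining them near its distance threshold.

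The results have three limitations.

1. They concern exact evaluations, a known prior and the halving rule. They do not cover the scaling and smoothing schedules of Wang, Yang and Affenzeller, other schedules for ε-PoI, or expected hypervolume improvement.
2. They are asymptotic, and the constants depend on the dimension. They do not explain the finite-budget advantage that those authors observed with a Matérn-5/2 model.
3. The critical case $\nu=1$ and the exact exponents for $\nu<1$ are left open.

## Appendix

We use two standard facts about centered Gaussian processes (Adler & Taylor, 2007). By Dudley's bound, a process on the unit cube whose increments have standard deviation at most $\sigma|v-v'|^\gamma$ has expected oscillation at most $C\sigma$. By the Borell–TIS inequality, a supremum of variables with variances at most $\sigma^2$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2\sigma^2)}$.

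**Proof of Lemma 1.** (a) By (1), $\mathbb E|f(x)-f(x')|^2\le C|x-x'|^{3\gamma}$. Kolmogorov's criterion makes the supremum and the $\gamma$-Hölder constant finite. Borell–TIS then gives them Gaussian tails.

On a cube with corner $x_0$ and side $w=2^{-j}$, write a component of $f$ spectrally as
$$\int e^{i\omega\cdot x_0}e^{iw\omega\cdot v}\,dZ(\omega),\qquad v\in[0,1]^d.$$
For $|\omega|\le1/w$, subtract from $e^{iw\omega\cdot v}$ its Taylor polynomial in $v$ of degree $\lfloor\nu\rfloor$. This subtracts a random polynomial from the component.

The remainder has variance at most $Cw^{2\nu}$ at $v=0$. Its increments have variance at most
$$C|v-v'|^{2\gamma}\int\min\big\{(w|\omega|)^{2\lfloor\nu\rfloor+2},(w|\omega|)^{2\gamma}\big\}\,|\omega|^{-2\nu-d}\,d\omega\le Cw^{2\nu}|v-v'|^{2\gamma}.$$
So its supremum exceeds $ue_j$ with probability at most $Ce^{-cu^2(j+1)^2}$. For large $u$, sum over the $2^{jd}$ cubes and over $j$.

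(b) Put $s=\nu+d/2$. By (1), the Cameron–Martin norm on $\mathbb R^d$ is equivalent to the Sobolev norm of $H^s$.

For finitely many coefficients $u_Q$, let $g_j=2^{-j\nu}\sum u_Qb_Q$ and $a_j^2=\sum u_Q^2$, with both sums over level $j$. Bounded overlap gives $\|g_j\|_{H^t}\le C_t2^{j(t-s)}a_j$ for integers $t\ge0$. Interpolation extends this to real $t\ge0$. For $j\le l$,
$$|\langle g_j,g_l\rangle_{H^s}|\le\|g_j\|_{H^{2s}}\|g_l\|_{L^2}\le C2^{-(l-j)s}a_ja_l.$$
Hence $\|\sum_jg_j\|_{H^s}^2\le C\sum_Qu_Q^2$, and the same holds coordinatewise for vector coefficients.

For small $c_0$, the map $u\mapsto c_0\sum_jg_j$ is thus a contraction from $\ell^2$ into the Cameron–Martin space. So the covariance of $f$ minus that of the series in (b) is positive semidefinite. Let $f^0$ be an independent Gaussian field with this difference as its covariance. The series converges uniformly almost surely, because the largest coefficient at level $j$ is $O(\sqrt{j+1})$. ∎

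**Proof of Lemma 6.** Fix $x$. Since $\nu<1$, the increments of $f$ have standard deviation at most $C|u-v|^\nu$. So the oscillation of $f$ within distance $2^{l-j}$ of $x$ has $L^2$ norm at most $C2^{(l-j)\nu}$. The largest level-$j$ coefficient within that distance has $L^2$ norm at most $C\sqrt{l+1}$. Summing with weights $2^{-l}$ gives $\mathbb EG_j(x)^2\le C$.

The quantity $\big(\sum_{j<J}(G_j(x)-1)^2\big)^{1/2}$ is a supremum of Gaussian variables $\sum_ja_j(X_j+X_j')$ with $\sum a_j^2\le1$. Here $X_j$ is a signed component of a weighted increment from the definition of $G_j$, and $X_j'$ is a signed component of a weighted coefficient. The sum $\sum a_jX_j'$ has variance at most $1$.

On the frequencies with $1+|\omega|\asymp2^l$, the spectral multiplier of $X_j$ is at most
$$C2^{j\nu}\min(1,2^{l-j})\le C2^{l\nu}2^{-\kappa|j-l|},\qquad\kappa=\min(\nu,1-\nu)>0.$$
These frequencies carry spectral mass at most $C2^{-2l\nu}$. By Young's convolution inequality,
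$$\operatorname{Var}\sum_ja_jX_j\le C\sum_l\Big(\sum_j|a_j|2^{-\kappa|j-l|}\Big)^2\le C.$$

Borell–TIS therefore gives
$$\Pr\Big(\big(\textstyle\sum_{j<J}G_j(x)^2\big)^{1/2}>C\sqrt J+u\Big)\le e^{-cu^2}.$$
Take $u$ to be a large multiple of $\sqrt J$, and apply a union bound over the centers of the level-$J$ cubes. Inequality (4) extends the bound to all $x$. ∎
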